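\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{hyperref}

\title{A Recurrent Maximization Problem in Tropical Mathematics:
PSPACE-Completeness and a Sharp Approximation Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}
\maketitle

\begin{abstract}
The maximum of the span seminorm over the image of a max-plus matrix has a
closed form. We examine the recurrent version of this problem, in which a
project of $n$ activities is repeated and each time lag may vary from cycle to
cycle between two finite integer bounds. The quantity sought is the largest
deviation between completion times that can occur arbitrarily late, over all
initial times and all lags. It is computable in polynomial time when the lags
are fixed. We prove that comparing it with a given number is PSPACE-complete
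as soon as one lag may vary. Nevertheless, it can be approximated in
polynomial time within the factor $2+\varepsilon$, and within the factor $2$
when the bounds are polynomial in $n$. Every factor below $2$ is PSPACE-hard,
even with two varying lags and all bounds in $\{0,1,2\}$. For polynomial
bounds, the exact value can be found in time
$\exp((1+o(1))\sqrt{n\ln n})$, and the constant in the exponent is optimal
under the strong exponential time hypothesis. We also show that the classical
problem of time separation of events is PSPACE-complete for these systems.

\medskip
\textbf{Key-Words:} tropical mathematics, span seminorm, interval matrix, time
separation of events, approximation threshold, project scheduling.

\medskip
\textbf{MSC (2020):} 15A80, 68Q17, 68W25, 90B35, 93C65
\end{abstract}

\section{Introduction}

Repetitive processes whose parts have to wait for one another are among the
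oldest subjects of tropical mathematics \cite{CG62,CDQV85}. In max-plus
algebra such a process is a linear recurrence
$\bm{x}(k)=\bm{A}\bm{x}(k-1)$. The eigenvalue of the matrix tells how fast the
process runs. The span seminorm of $\bm{x}(k)$, the difference between its
largest and smallest components, tells how far apart the activities are.

For a single cycle, maximization of the span was studied in \cite{BT09} and
solved completely by Krivulin \cite{Kr13} (see also \cite{Kr15}). If $\bm{A}$
has finite entries, the largest span of $\bm{A}\bm{x}$ equals
$\|\bm{A}\bm{A}^{-}\|$, where $\bm{A}^{-}$ is the conjugate transpose. Applied
to powers of the matrix, this formula also covers a repeated project, provided
that its lags never change.

Lags are often known only up to intervals and differ between cycles. In the
timing analysis of concurrent systems, the resulting question is called time
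separation of events. For a finite acyclic system with max constraints it has a
polynomial solution, due to McMillan and Dill \cite{MD92}. For cyclic systems,
Hulgaard, Burns, Amon and Borriello \cite{HBAB95} gave an exact algorithm. It
unfolds the system, and its cost depends on a transient and a period, each of
which may be exponential. A polynomial method for steady-state separations was
later proposed in \cite{MN07}. Other interval models have been studied as well,
such as an unknown matrix that stays constant in time \cite{PS16}, and P-time
event graphs, where the bounds are constraints to be enforced and consistency is
decidable in polynomial time \cite{ZR23}. To our knowledge, neither the
complexity of the cyclic separation problem nor the approximability of the
long-run span has been determined.

In this paper we determine both, for first-order recurrences with finite
integer bounds on the lags. The exact problems are PSPACE-complete, and one
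varying lag is enough. Thus, unless $\mathrm{P}=\mathrm{PSPACE}$, the formula
of \cite{Kr13} has no efficiently computable extension to this case, and no
polynomial method gives exact separations as they are defined below. The
separation of a prescribed pair of activities is hard to approximate within any
factor. The span, which is the maximum over all pairs, behaves differently. It
has a polynomial $(2+\varepsilon)$-approximation, whereas every factor below
$2$ is PSPACE-hard. For polynomially bounded lags, we also identify Landau's
function as the running time needed for the exact value, under the strong
exponential time hypothesis.

The difficulty comes from cycles of different lengths that oscillate together
with an exponentially long period. Our algorithm smooths these oscillations. We
show that if smoothing destroys more than half of the optimum, then the
oscillation itself produces a deviation of nearly half of the optimum, at
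another pair of activities for which one short period suffices.

Several ingredients are borrowed. Lemma~\ref{L-walk} is a form of the result of
\cite{MD92}. Lemma~\ref{L-stab} rests on the ultimate periodicity of max-plus
powers \cite{CDQV85,HA99}, which also underlies \cite{HBAB95}. The pruning in
Lemma~\ref{L-compute} is the usual one for approximation schemes \cite{IK75}.
Encoding by cycles of prime length goes back to \cite{SM73}. That a small memory
with a long clock can decide PSPACE is due to Cai and Furst \cite{CF91}; a
related result for symbolically given temporal graphs is in \cite{ABMT25}.

Section~\ref{S-mot} states the scheduling problems, and Section~\ref{S-pre}
expresses them through walks. The main result is proved in
Section~\ref{S-opt}. Section~\ref{S-app} treats time separation of events and
gives numerical examples.

\section{Motivating problems}\label{S-mot}

Suppose that a project of $n$ activities is run in cycles, and that each
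activity is initiated again when it completes. Let $x_i(k)$ be the completion
time of activity $i$ in cycle $k$, and $x_i(0)$ its first initiation time. With
start-finish lags $a_{ij}(k)$ in cycle $k$, we have
\begin{equation}\label{E-dyn}
x_i(k)=\max_{1\le j\le n}\bigl(a_{ij}(k)+x_j(k-1)\bigr),
\qquad a_{ij}\le a_{ij}(k)\le b_{ij}.
\end{equation}
The bounds $a_{ij}$ and $b_{ij}$ are given. The actual lags are arbitrary real
numbers within the bounds, chosen separately for each $i$, $j$ and $k$. A lag is
called \emph{varying} if $a_{ij}<b_{ij}$. A sequence of real vectors that
satisfies \eqref{E-dyn} for some choice of lags is a \emph{trajectory}.

The first problem is to choose the initial times and the lags so as to
\begin{equation}\label{P-span}
\begin{aligned}
&\text{maximize}&&\max_{1\le i\le n}x_i(k)-\min_{1\le i\le n}x_i(k),\\
&\text{subject to}&&\bm{x}(0),\ldots,\bm{x}(k)\text{ is a trajectory}.
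\end{aligned}
\end{equation}
Denote the maximum by $\Delta_k$, where $k\ge1$. For $k=1$ and no varying lags,
this is the problem of completion times in \cite{Kr13}. Since $\bm{x}(0)$ is
free, $\Delta_k$ does not increase with $k$. Our main object is
\[
\Delta=\lim_{k\to\infty}\Delta_k,
\]
the largest deviation that can occur arbitrarily late. Note that the maximum is
taken before the limit.

In the second problem, the initial vector $\bm{x}(0)$, two activities $i$ and
$j$, and a number $d$ are given. One has to decide whether
\begin{equation}\label{P-sep}
x_i(k)-x_j(k)\ge d
\quad\text{for some $k\ge0$ and some trajectory from $\bm{x}(0)$.}
\end{equation}
This is the time separation problem of \cite{HBAB95} for systems in which every
constraint links two consecutive cycles.

\section{Preliminary definitions and results}\label{S-pre}

\subsection{Matrices and walks}

Matrix sums $\oplus$, products and powers are taken over the semifield
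$\mathbb{R}_{\max,+}$, and $\bm{A}^0=\bm{I}$ has $0$ on the diagonal and
$-\infty$ elsewhere. All scalar formulae are in ordinary arithmetic. Except in
Section~\ref{S-ext}, we assume that $\bm{A}=(a_{ij})$ and $\bm{B}=(b_{ij})$ are
$n\times n$ matrices with $\bm{A}\le\bm{B}$, whose entries are integers of
absolute value at most $W\ge1$, given in binary. Condition \eqref{E-dyn} amounts
to $\bm{A}\bm{x}(k-1)\le\bm{x}(k)\le\bm{B}\bm{x}(k-1)$.

A \emph{walk} is any finite or infinite sequence $P=(v_0,v_1,\ldots)$ of
indices, also called nodes. Its length is the number of arcs $(v_t,v_{t+1})$.
The entry $(\bm{A}^t)_{jv}$ is the largest $\bm{A}$-weight of a walk of length
$t$ from $j$ to $v$. For a walk $P$ we write
\[
e_t=\sum_{s<t}b_{v_sv_{s+1}},
\qquad
\mu_j(P)=\inf_t\bigl(e_t-(\bm{A}^t)_{jv_t}\bigr),
\]
where $t$ runs over all positions of $P$. We call $\mu_j(P)$ the \emph{margin}
of $P$ over $j$. Its term for $t=0$ is $0$ if $v_0=j$, and $+\infty$ otherwise.

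Landau's function $g(n)$ is the largest least common multiple of positive
integers with sum at most $n$. It satisfies $g(n)\le2^n$ and
$\ln g(n)\sim\sqrt{n\ln n}$ \cite{La03}.

\subsection{Separation over a finite horizon}

Let $\delta_k(i,j)$ be the maximum of $x_i(k)-x_j(k)$ over all trajectories, so
that $\Delta_k=\max_{i,j}\delta_k(i,j)$.

\begin{lemma}\label{L-walk}
Let $P$ range over the walks of length $k$ with $v_0=i$. For a fixed vector
$\bm{x}(0)$, the maximum of $x_i(k)-x_j(k)$ equals
\begin{equation}\label{E-fixed}
\max_P\min\bigl\{\mu_j(P),\ e_k+x_{v_k}(0)-(\bm{A}^k\bm{x}(0))_j\bigr\}.
\end{equation}
For $k\ge1$ we have $\delta_k(i,j)=\max_P\mu_j(P)$.
\end{lemma}

\begin{proof}
Given a trajectory, trace back from $x_i(k)$ the indices that attain the maxima
in \eqref{E-dyn}. This gives a walk with $x_i(k)\le e_t+x_{v_t}(k-t)$ for all
$t$. Also, $x_j(k)\ge(\bm{A}^t)_{jv_t}+x_{v_t}(k-t)$ and
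$x_j(k)\ge(\bm{A}^k\bm{x}(0))_j$. Hence \eqref{E-fixed} is an upper bound.

Conversely, take a walk $P$. In cycle $k-t$, set the lag $(v_t,v_{t+1})$ to its
upper bound and all other lags to their lower bounds. Then
$x_i(k)\ge e_t+x_{v_t}(k-t)$ for all $t$. Trace back a walk that attains
$x_j(k)$. If it never uses the same arc as $P$ at the same step, then
$x_j(k)\le(\bm{A}^k\bm{x}(0))_j$. If it first does so on leaving position $t$,
then $x_j(k)\le(\bm{A}^t)_{jv_t}+x_{v_t}(k-t)$. In both cases $x_i(k)-x_j(k)$ is
at least the minimum in \eqref{E-fixed}.

When $\bm{x}(0)$ is free, put $x_{v_k}(0)=0$ and make the other components
sufficiently negative. The second term in \eqref{E-fixed} then becomes the last
term of $\mu_j(P)$.
\end{proof}

The term for $t=1$ gives
\begin{equation}\label{E-one}
\delta_k(i,j)\le\max_v(b_{iv}-a_{jv})\le2W.
\end{equation}
The numbers $\delta_k(i,j)$ are integers, do not increase with $k$, and are at
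least $-2W$. Denote their limit by $\delta(i,j)$. By K\"onig's lemma,
$\delta(i,j)$ is the largest margin over $j$ of an infinite walk from $i$.

Moreover, $\delta_k(i,j)=\pi_0(i)$, where $\pi_k(v)=-(\bm{A}^k)_{jv}$ and
\begin{equation}\label{E-rec}
\pi_t(v)=\min\Bigl\{-(\bm{A}^t)_{jv},\ \max_w\bigl(b_{vw}+\pi_{t+1}(w)\bigr)\Bigr\}.
\end{equation}
Thus $\Delta_k$ can be found in $O(kn^3)$ arithmetic operations.

\subsection{Normalization and stabilization}\label{S-norm}

The maximum cycle mean $\lambda$ of $\bm{A}$ has a denominator $q\le n$, and
there is a vector $\bm{u}$ with components in $q^{-1}\mathbb{Z}$ such that
$\max_j(a_{ij}+u_j)=\lambda+u_i$ for all $i$. Both are computable in polynomial
time \cite{Bu10}. The span of $\bm{u}$ is at most $2W$, and we take $u_1=0$.

Multiply all data by $q$, replace $x_i(k)$ by $x_i(k)-u_i-k\lambda$, and add
$u_j-u_i-\lambda$ to both $a_{ij}$ and $b_{ij}$. We call the result the
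\emph{normalized} system. Its entries are integers of absolute value at most
$R=4nW$. All entries of the new matrix $\bm{A}$ are nonpositive, and each row
contains a $0$. An arc with $a_{vw}=0$ is a \emph{zero arc}. Following $t-1$
zero arcs and then one arbitrary arc shows that
\begin{equation}\label{E-range}
-R\le(\bm{A}^t)_{jv}\le0,\qquad t\ge1.
\end{equation}

Whenever we work with the normalized system, $\delta$ and $\mu$ refer to that
system, and $\Delta$ is the original value multiplied by $q$. Then
\begin{equation}\label{E-offset}
\Delta=\max_{i,j}\bigl(\delta(i,j)+u_i-u_j\bigr),\qquad
|u_i-u_j|\le\Delta,\qquad 0\le\delta(i,j)\le2\Delta.
\end{equation}
Here $\delta(i,j)\ge0$ because the constant zero sequence is a trajectory, and
the other two bounds follow from this and the equality.

\begin{lemma}\label{L-stab}
Put $K=32n^4Wg(n)$. Then $\delta_k(i,j)=\delta(i,j)$ for all $i$, $j$ and
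$k\ge K$. In particular, $\Delta=\Delta_K$.
\end{lemma}

\begin{proof}
It suffices to treat the normalized system. In the digraph of zero arcs, choose
a simple cycle in every strongly connected component that has one. Let $\gamma$
be $2n$ times the least common multiple of their lengths, so that
$\gamma\le2ng(n)$.

Every node on a zero cycle lies on a closed zero walk of length $\gamma$.
Indeed, let the cycle chosen in its component have length $\ell$. Take a closed
zero walk of length at most $2n$ through the node that meets this cycle,
traverse it $\ell$ times, and fill up with laps of the cycle.

By \eqref{E-range}, a walk that attains $(\bm{A}^t)_{jv}$ has at most $R$
nonzero arcs. If $t\ge t_1=(n+1)(R+1)$, it contains a zero cycle, and so
$\bm{A}^{t+\gamma}\ge\bm{A}^t$. The matrices $\bm{A}^{t_1+s\gamma}$,
$s=0,1,\ldots$, are therefore nondecreasing, with integer entries in $[-R,0]$.
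For some $s\le n^2R$ the matrix equals the next one. Hence
$\bm{A}^{t+\gamma}=\bm{A}^t$ for all $t\ge t_2=t_1+n^2R\gamma$. Note that
$t_2+nR\gamma\le8n^3Rg(n)=K$.

Let $P$ be a walk of length $K$ from $i$ with margin $d=\delta_K(i,j)$ over $j$.
We construct an infinite walk from $i$ with margin at least $d$. If $e_t\ge d$
for some $t$, continue from $v_t$ along zero arcs, whose $\bm{B}$-weights are
nonnegative. Otherwise $d-R\le e_t<d$ for all $t\ge1$. Then the pair $(v_t,e_t)$
takes the same value at two of the instants $t_2+s\gamma$, $0\le s\le nR$, and
we repeat the part of $P$ between them forever.
\end{proof}

\section{Optimization problem}\label{S-opt}

\subsection{The main result}

A \emph{$\rho$-approximation} of $\Delta$ is a number $\Delta'$ such that
$\Delta'\le\Delta\le\rho\Delta'$. The strong exponential time hypothesis (SETH)
\cite{IP01} says that for every $\varepsilon>0$ there is a clause width for
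which satisfiability of CNF formulae in $N$ variables cannot be decided in time
$O(2^{(1-\varepsilon)N})$.

\begin{theorem}\label{T-main}
Let $\bm{A}\le\bm{B}$ be $n\times n$ matrices with integer entries of absolute
value at most $W$. The following statements hold.
\begin{enumerate}
\item For $0<\varepsilon\le1$, a $(2+\varepsilon)$-approximation of $\Delta$ is
computable in time polynomial in $n$, $\log W$ and $1/\varepsilon$. A
$2$-approximation is computable in time polynomial in $n$ and $W$.
\item It is PSPACE-hard to distinguish $\Delta=2$ from $\Delta\le1$, even if all
entries are in $\{0,1,2\}$ and only two lags vary. Hence $\rho$-approximation is
PSPACE-hard for every $\rho<2$.
\item Deciding whether $\Delta\ge d$ for a given integer $d$ is PSPACE-complete.
It remains so if all entries are in $\{0,\ldots,4\}$ and only one lag varies.
\item The value $\Delta$ is computable in $O(n^7Wg(n))$ arithmetic operations.
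Under SETH, it is not computable in time $O(g(n)^{1-\varepsilon})$ for any
$\varepsilon>0$, even if all entries are in $\{0,1,2\}$.
\end{enumerate}
\end{theorem}

Statement~1 is proved in Section~\ref{S-alg}, and the others in
Section~\ref{S-hard}. We leave open whether the factor $2$ itself can be reached
in time polynomial in $n$ and $\log W$.

\subsection{Approximate solution}\label{S-alg}

Throughout this subsection the system is normalized. Put
\[
\beta=1/\lceil114/\varepsilon\rceil,\qquad T=3n^2/\beta^2,\qquad
K'=32n^4W2^n.
\]
Let $H$ be a positive integer, which will be a guess for $\Delta$.

For each $\ell\in\{1,\ldots,n\}$, divide the instants $0,1,2,\ldots$ into
consecutive \emph{blocks}. Each instant below $T$ is a block. A block that
starts at $s\ge T$ has length $\ell2^r$, where $r\ge0$ is the largest integer
with $\ell2^r\le\beta s/n$. Stop as soon as $K'$ is covered, and let $L$ be the
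first instant not covered. There are $T+O((n/\beta)\log K')$ blocks. Distinct
instants $t$ and $t'$ in one block satisfy
\begin{equation}\label{E-block}
t,t'\ge T,\qquad |t-t'|\le(\beta/n)\min(t,t').
\end{equation}

Write $t'\sim t$ if $t$ and $t'$ lie in one block and are congruent modulo
$\ell$. For nodes $i$ and $j$ define
\begin{align*}
\theta_t(v)&=\max\Bigl\{-2H,\ \max_{t'\sim t}(\bm{A}^{t'})_{jv}\Bigr\},\\
V_\ell(i,j)&=\max_P\ \min_{0\le t<L}\bigl(e_t-\theta_t(v_t)\bigr),
\end{align*}
where $P$ ranges over the walks of length $L$ from $i$. The thresholds
$\theta_t(v)$ lie in $[-2H,0]$ and are at least $(\bm{A}^t)_{jv}$. Since $L>K$,
Lemma~\ref{L-stab} gives
\begin{equation}\label{E-valid}
V_\ell(i,j)\le\delta(i,j)\quad\text{for every choice of $H$.}
\end{equation}

\begin{lemma}\label{L-compute}
A number in $[V_\ell(i,j)-\beta H,\ V_\ell(i,j)]$ is computable in time
polynomial in $n$, $\log W$, $\log H$ and $1/\beta$.
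\end{lemma}

\begin{proof}
In a block with start $s$ and length $\ell2^r$ the thresholds have period
$\ell$. They are read from row $j$ of the matrices
$\bm{A}^{s+c}(\bm{I}\oplus\bm{A}^\ell)^{2^r-1}$, $0\le c<\ell$, which are found
by repeated squaring.

To a segment $(v_s,\ldots,v_{s'})$ of a walk, where $s<s'$, assign its
\emph{demand} and \emph{gain}
\[
\alpha=\max_{s\le t<s'}\bigl(\theta_t(v_t)-(e_t-e_s)\bigr),
\qquad\sigma=e_{s'}-e_s.
\]
Always $\alpha\ge-2H$, and $V=V_\ell(i,j)$ is minus the least demand of a whole
walk from $i$. Joining two segments gives the pair
\begin{equation}\label{E-join}
\bigl(\max(\alpha_1,\alpha_2-\sigma_1),\ \sigma_1+\sigma_2\bigr).
\end{equation}

There is an optimal walk all of whose segments have demand at most $0$. To see
this, take any optimal walk and switch to zero arcs at the first instant with
$e_t\ge V$, if there is one. The walk stays optimal. A segment that starts at an
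instant $s$ before the switch has demand at most $e_s-V<0$. On the remaining
segments $e_t$ does not decrease.

For a time interval, keep a table that lists, for each pair of end nodes, pairs
$(\alpha,\sigma)$ of actual segments. The table for one step is immediate.
Obtain the table for one period of a block by at most $\ell$ joins, that for the
block by $r$ doublings, and that for the whole range by joining the blocks in
order. The number of joins and their nesting depth $h_0$ are polynomial.

Put $\eta=\beta H/h_0$. After each join, discard the pairs with
$\alpha>\beta H$. Among the pairs with the same end nodes and the same value of
$\lceil\alpha/\eta\rceil$, keep one with the largest gain. Each list then has
$O(h_0/\beta)$ pairs, all of polynomial bit length.

Consider a segment of the optimal walk above, with pair $(\alpha,\sigma)$, that
corresponds to a table of depth $h$. This table has a pair with the same end
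nodes, demand at most $\alpha+h\eta$, and gain at least $\sigma$. This follows
by induction. By \eqref{E-join}, the representatives of the two parts yield
demand at most $\alpha+(h-1)\eta\le\beta H$ and gain at least $\sigma$, and
pruning adds less than $\eta$ to the demand. So minus the least demand listed
for the start node $i$ in the last table is the number required.
\end{proof}

For the next two lemmas, suppose that $0<\Delta\le H$. We first observe that an
infinite walk $P$ with $\mu_j(P)\ge d$ satisfies
\begin{equation}\label{E-floor}
e_t\ge d-2\Delta\quad\text{for all $t$.}
\end{equation}
Indeed, let a zero walk of length $t$ from $j$ end at $l$. Then
$(\bm{A}^{t+s})_{jv}\ge(\bm{A}^s)_{lv}$ for all $s$ and $v$. Hence the part of
$P$ that starts at $v_t$ has margin at least $d-e_t$ over $l$, and
\eqref{E-offset} applies.

Call a node \emph{nearly critical with period $\ell$} if it lies on a simple
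cycle of length $\ell$ and $\bm{A}$-weight at least $-\beta\Delta/n$. For such
nodes, smoothing loses little.

\begin{lemma}\label{L-critical}
If $j$ is nearly critical with period $\ell$, then
$V_\ell(i,j)\ge\delta(i,j)-5\beta\Delta$ for every $i$.
\end{lemma}

\begin{proof}
Take an infinite walk from $i$ with margin $d=\delta(i,j)$ over $j$, and fix
$t<L$. We show that $e_t-\theta_t(v_t)\ge d-5\beta\Delta$. If
$\theta_t(v_t)\le-2\Delta$, this follows from \eqref{E-floor}. Otherwise
$\theta_t(v_t)$ is the $\bm{A}$-weight of a walk $Q$ from $j$ to $v_t$ of length
$t'\sim t$, and this weight exceeds $-2\Delta$. It is enough to turn $Q$ into a
walk of length $t$ with the same ends, losing at most $5\beta\Delta$ in weight.
We may assume $t'\ne t$, so that \eqref{E-block} holds.

Any $n\ell$ consecutive arcs contain a closed subwalk with length in
$\{\ell,2\ell,\ldots,n\ell\}$, as one sees by looking at every $\ell$th node. If
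$t'>t$, delete such subwalks until the length is at most $t$. The weight does
not decrease.

If $t'<t$, then $Q$ contains at least $t'/(2n\ell)$ disjoint stretches of
$n\ell$ arcs. So one of these closed subwalks has weight at least
$-4n\ell\Delta/t'$. Insert as many copies of it as possible without exceeding
length $t$. There are at most $(t-t')/\ell\le\beta t'/(n\ell)$ copies, and the
loss is at most $4\beta\Delta$.

In both cases the length is now in $(t-n\ell,t]$ and congruent to $t$ modulo
$\ell$. Fewer than $n$ laps of the cycle through $j$ make it equal to $t$, at a
further loss of at most $\beta\Delta$.
\end{proof}

The factor $2$ arises in the next statement.

\begin{lemma}\label{L-half}
There are $i$, $j$ and $\ell$ such that
$V_\ell(i,j)+u_i-u_j\ge(1/2-17\beta)\Delta$.
\end{lemma}

\begin{proof}
Choose $i$ and $j$ that attain the maximum in \eqref{E-offset}, and an infinite
walk $P$ from $i$ with margin $d=\delta(i,j)$ over $j$. If
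$V_1(i,j)\ge d-\Delta/2$, we are done. Otherwise the thresholds for $\ell=1$
satisfy
\[
\theta_t(v_t)>e_t-d+\Delta/2
\]
at some instant $t<L$. By \eqref{E-floor}, the right-hand side exceeds
$-2\Delta$. So $\theta_t(v_t)$ is the $\bm{A}$-weight of a walk
$Q=(w_0,\ldots,w_{t'})$ from $j$ to $v_t$, where $t'$ is in the block of $t$.
Since $(\bm{A}^t)_{jv_t}\le e_t-d$, we have $t'\ne t$.

Let $f_s$ be the $\bm{A}$-weight of the first $s$ arcs of $Q$. Then
\begin{equation}\label{E-excess}
-2\Delta<f_s\le0,\qquad f_{t'}-e_t+d>\Delta/2.
\end{equation}
Put $h=t'-t$, and let $S$ be the set of those $s$ for which both $s$ and $s+h$
lie in $\{0,\ldots,t'\}$. We claim that
\begin{equation}\label{E-shift}
\delta(w_{s+h},w_s)\ge\Delta/2+f_s-f_{s+h},\qquad s\in S.
\end{equation}

Consider the infinite walk that starts at $w_{s+h}$, follows $Q$ for $t-s$ steps
to $v_t$, and then follows $P$. We bound each term of its margin over $w_s$.

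After $r\le t-s$ steps it is at $w_{s+h+r}$, with $\bm{B}$-weight at least
$f_{s+h+r}-f_{s+h}$. A walk of length $r$ from $w_s$ to this node, together with
the initial and final parts of $Q$, forms a walk of length $t$ from $j$ to
$v_t$. Therefore
\[
f_s+(\bm{A}^r)_{w_sw_{s+h+r}}+f_{t'}-f_{s+h+r}\le(\bm{A}^t)_{jv_t}\le e_t-d.
\]
After $t-s+r$ steps, where $r\ge0$, it is at $v_{t+r}$, with $\bm{B}$-weight at
least $f_{t'}-f_{s+h}+e_{t+r}-e_t$. Here
\[
f_s+(\bm{A}^{t-s+r})_{w_sv_{t+r}}\le(\bm{A}^{t+r})_{jv_{t+r}}\le e_{t+r}-d.
\]
In both cases the term is at least $f_{t'}-e_t+d+f_s-f_{s+h}$. With
\eqref{E-excess}, this proves \eqref{E-shift}.

Put $\varphi_s=f_s-u_{w_s}$. These numbers lie in an interval of length
$3\Delta$, and \eqref{E-shift} reads
\begin{equation}\label{E-phi}
\delta(w_{s+h},w_s)+u_{w_{s+h}}-u_{w_s}\ge\Delta/2+\varphi_s-\varphi_{s+h}.
\end{equation}
By telescoping and \eqref{E-block},
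\[
\sum_{s\in S}(\varphi_s-\varphi_{s+h})\ge-3\Delta|h|\ge-3\beta\Delta t'.
\]

Split the arcs of $Q$ into simple cycles and one simple path. All cycles have
nonpositive weight, so fewer than $2n/\beta$ of them have weight below
$-\beta\Delta/n$. Hence $w_s$ is nearly critical for all but at most
$2n^2/\beta+n\le\beta T\le\beta t'$ positions $s$.

Remove these exceptional positions from $S$. At least $(1-2\beta)t'\ge t'/2$
positions remain, and the sum of $\varphi_s-\varphi_{s+h}$ over them is at least
$-6\beta\Delta t'$. So one of them has
$\varphi_s-\varphi_{s+h}\ge-12\beta\Delta$. By \eqref{E-phi} and
Lemma~\ref{L-critical}, the pair $(w_{s+h},w_s)$ has the property required.
\end{proof}

\begin{proof}[Proof of statement~1 of Theorem~\ref{T-main}]
For every power of two $H\le4nW$ and all $i$, $j$, $\ell$, compute the number
given by Lemma~\ref{L-compute} and add $u_i-u_j$. Let $\Delta'$ be the largest
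of these values and $0$. By \eqref{E-offset} and \eqref{E-valid},
$\Delta'\le\Delta$.

If $\Delta>0$, then $\Delta$ is an integer not exceeding $2nW$, and some $H$
lies in $[\Delta,2\Delta]$. Lemma~\ref{L-half} gives
\[
\Delta'\ge(1/2-19\beta)\Delta\ge\Delta/(2+\varepsilon).
\]
Division by $q$ returns us to the original units.

In these units $\Delta$ is an integer not exceeding $2W$. With
$\varepsilon=1/(4W)$ we get
$\lceil\Delta'\rceil\le\Delta\le2\lceil\Delta'\rceil+1/2$. Hence
$\lceil\Delta'\rceil$ is a $2$-approximation.
\end{proof}

\subsection{Lower bounds and exact solution}\label{S-hard}

A \emph{clocked graph} consists of a digraph $G$, moduli $M_1,\ldots,M_s\ge2$
given in unary, with $s\ge1$, and sets $F_l(v)\subseteq\mathbb{Z}_{M_l}$ for all
nodes $v$. A node $v$ is \emph{blocked at time $t$} if $t\ge2$ and
$t\bmod M_l\in F_l(v)$ for some $l$. It is \emph{tested} if some set $F_l(v)$ is
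nonempty. We require two untested nodes $y$ and $y'$ such that $(y,y')$ is the
only arc incident with $y$ and the only arc that enters $y'$. A \emph{run} is a
walk along the arcs of $G$ with $v_0=y$ in which no $v_t$ is blocked at time
$t$.

We first show how to represent runs by max-plus systems.

\begin{lemma}\label{L-encode}
From a clocked graph one can construct, in polynomial time, two systems whose
nodes are those of $G$, a node $z$, and $M_1+\cdots+M_s$ further nodes, with the
following properties.
\begin{enumerate}
\item In the first system all entries are in $\{-1,0\}$, and the varying lags
are the arcs of $G$ that leave tested nodes. A walk of positive length from $y$
has margin $1$ over $z$ if it is a run, and at most $0$ otherwise.
\item In the second system all entries are in $\{-1,0,1\}$, and the varying lags
are the arcs of $G$ that leave tested nodes or $y'$. For $k\ge1$ we have
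$\Delta_k=2$ if there is a run of length $k$, and $\Delta_k\le1$ otherwise.
\end{enumerate}
\end{lemma}

\begin{proof}
The further nodes are the pairs $(l,c)$ with $c\in\mathbb{Z}_{M_l}$, called
clock nodes. In the first system, both bounds equal $0$ on the arcs
\[
z\to(l,1),\qquad(l,c)\to(l,c+1),\qquad(l,c)\to v\ \text{ if }c+1\in F_l(v),
\]
and on the arcs of $G$ that leave untested nodes. On the arcs of $G$ that leave
tested nodes, the bounds are $-1$ and $0$. Everywhere else both bounds equal
$-1$.

A walk of length $t\ge1$ and $\bm{A}$-weight $0$ from $z$ ends at a clock node
$(l,t\bmod M_l)$ or at a node blocked at time $t$. It cannot pass through a
tested node. Every node can be reached in $t$ steps with weight at least $-1$,
by leaving a clock at the last step. So all entries $(\bm{A}^t)_{zv}$ are $-1$
or $0$, and for nodes $v$ of $G$,
\begin{equation}\label{E-mark}
(\bm{A}^t)_{zv}=0\quad\text{if and only if $v$ is blocked at time $t$.}
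\end{equation}
A walk from $y$ has $e_t=0$ as long as it uses arcs of $G$, and $e_t\le-1$
afterwards. This proves the first statement.

For the second system make three changes. Set $a_{yy'}=b_{yy'}=1$. Set
$a_{vy'}=b_{vy'}=0$ for all $v\notin\{y,z\}$. Set $a_{y'v}=-1$ on the arcs of
$G$ that leave $y'$, keeping $b_{y'v}=0$.

Row $z$ of $\bm{A}^t$ changes only at $y'$, where it becomes $0$ for $t\ge2$.
This follows by induction on $t$: the entry at $y$ stays $-1$, the clocks give
the value $0$ at $y'$, and $y'$ passes on at most $-1$ to any other node.

A run now has $e_t=1$ and $(\bm{A}^t)_{zv_t}=-1$ for all $t\ge1$, so its margin
over $z$ is $2$. Take any other walk from $y$, and the first instant $t$ at
which it ceases to be a run. Either its last arc has $\bm{B}$-weight $-1$, and
then $e_t\le0$, or $t\ge2$, $e_t=1$, and $v_t$ is $y'$ or a blocked node. In
both cases $e_t-(\bm{A}^t)_{zv_t}\le1$. Finally, \eqref{E-one} gives
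$\delta_k(i,j)\le1$ for all $(i,j)\ne(y,z)$.
\end{proof}

Next we show that one arc leaving a tested node suffices to evaluate a
quantified Boolean formula. The truth problem for such formulae is
PSPACE-complete \cite{SM73}.

\begin{lemma}\label{L-qbf}
From a closed prenex formula $\Phi$ with a CNF matrix, one can construct in
polynomial time a clocked graph with two tested nodes $d_0$ and $\omega$, where
one arc leaves $d_0$ and none leaves $\omega$, such that the following holds. If
$\Phi$ is true, there is an infinite run and a run that ends at $\omega$. If
$\Phi$ is false, there is neither.
\end{lemma}

\begin{proof}
\emph{Evaluation with a clock.}
Let $\Phi$ have $m\ge1$ variables. View it as a complete binary tree of AND and
OR gates. The leaves are numbered $\tau=0,\ldots,2^m-1$ from the left, and leaf
$\tau$ holds the value of the CNF matrix at the binary digits of $\tau$.

Recall short-circuit evaluation, which starts at leaf $0$. After reading a value
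at leaf $\tau$, it climbs as long as the current vertex is a right child or the
value decides the parent gate. If it reaches the root, this is the value of
$\Phi$. Otherwise it stops at a left child with $2^h$ leaves, and the next leaf
to be read is the least multiple of $2^h$ above $\tau$.

We perform this in rounds $\tau=0,1,\ldots$, with the states
$0,\ldots,m-1$, \textsf{true} and \textsf{false}, starting in state $0$. A state
$h$ is kept in round $\tau$ unless $2^h$ divides $\tau$. In that case leaf
$\tau$ is read, and the new state is the new value of $h$ or the value of
$\Phi$. The value of $\Phi$ is reached in some round $\tau<2^m$.

\emph{Reading the clock from residues.}
Let $p_1,\ldots,p_m$ be the first $m$ primes and $M\ge2^m$ their product. For
each $l$ and each residue $r$ modulo $p_l$, tabulate the number in $[0,M)$ that
is $r$ modulo $p_l$ and $0$ modulo the other primes. Tabulate also
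$0,M,\ldots,mM$. A number $\tau<M$ is recovered from its residues by adding $m$
table entries and subtracting the appropriate multiple of $M$ (compare
\cite{BCH86}).

Iterated addition, comparison, subtraction and evaluation of a CNF take
logarithmic space, and so does their composition. Hence one round is computed by
a deterministic logarithmic-space machine from $\Phi$, the table, the state and
the residues of $\tau$. We let the machine halt on all inputs and count its
steps.

Build an acyclic digraph $\Gamma$ of polynomial size as follows. Each state has
an entry node and an exit node. For each numerical state, take all
configurations of the machine. A configuration that reads a digit of
$\tau\bmod p_l$ is replaced by $p_l$ copies, where copy $r$ carries the
condition $\tau\equiv r\pmod{p_l}$. Other nodes carry no condition. Arcs lead
from the entry to all copies of the initial configuration, from each
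configuration or copy to all copies of its successor, and from halting
configurations to the exit of the state computed. One more arc joins the entry
and the exit of \textsf{true}.

Number the nodes $1,\ldots,Q$ so that all these arcs increase the number and
entries precede exits. Then add a \emph{return arc} from the exit to the entry
of each state other than \textsf{false}.

A \emph{computation} is a walk in the resulting digraph that starts at the entry
$v^0$ of state $0$ with $\tau=0$, increases $\tau$ by one on each return arc,
and meets all conditions on its way. It follows the evaluation above. If $\Phi$
is true, there is an infinite computation, and it visits the exit $v^*$ of
\textsf{true}. If $\Phi$ is false, no computation is infinite or visits $v^*$.

\emph{Storing the configuration in the time.}
Put $\chi(v)=v+2Qv^2$ and $N=7Q^3$. A sum $\chi(v)+\chi(w)$ is less than $N$.
It determines $v+w\in[2,2Q]$, hence $v^2+w^2$, and hence the multiset $\{v,w\}$.

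Call an instant $t$ \emph{free} if $t=N\tau+\chi(v)$ for some $\tau\ge0$ and some
node $v$ whose condition holds at $\tau$. The other instants form a union of
residue classes modulo $N,Np_1,\ldots,Np_m$. Let $\Lambda$ be the set of the
numbers $(\chi(w')-\chi(w))\bmod N$ over all arcs $(w,w')$, including the return
arcs. All these numbers lie in $[3,N)$.

Suppose that adding the number for an arc $(w,w')$ to $N\tau+\chi(v)$ gives
$N\tau'+\chi(v')$. Then $\chi(v)+\chi(w')$ and $\chi(w)+\chi(v')$ are congruent
modulo $N$, and so equal. As $w\ne w'$, we get $v=w$ and $v'=w'$. Moreover,
$\tau'=\tau+1$ for a return arc, and $\tau'=\tau$ otherwise. Thus computations
correspond exactly to the sequences of free instants that start at $\chi(v^0)$
and have all differences in $\Lambda$.

Let $G$ have the nodes $y,y',c,\omega,d_0,\ldots,d_N$ and the arcs
\begin{gather*}
y\to y'\to d_{\chi(v^0)-2},\qquad d_s\to d_{s-1}\quad(1\le s\le N),\\
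d_0\to c,\qquad c\to d_{s-2}\quad(s\in\Lambda),\qquad d_1\to\omega.
\end{gather*}
With the moduli $N,Np_1,\ldots,Np_m$, block $d_0$ at all instants that are not
free, and block $\omega$ unless $t\equiv\chi(v^*)\pmod N$.

The first visit of a run to $d_0$ is at time $\chi(v^0)$, and the possible gaps
between visits are the elements of $\Lambda$. So infinite runs correspond to
infinite computations. A run can end at $\omega$ exactly when some computation
visits $v^*$.
\end{proof}

\begin{proof}[Proof of statements 2--4 of Theorem~\ref{T-main}]
Adding one constant to all entries of $\bm{A}$ and $\bm{B}$ changes no
difference $x_i(k)-x_j(k)$. Also, an infinite run exists if and only if runs of
all lengths do.

For statement~2, apply the second part of Lemma~\ref{L-encode} to the graph of
Lemma~\ref{L-qbf}, and add $1$ to all entries. The varying lags are the arc that
leaves $d_0$ and the arc that leaves $y'$.

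For statement~3, use the first part of Lemma~\ref{L-encode} instead. Then one
lag varies, $\delta(i,j)\le1$ for all pairs, and $\delta(y,z)=1$ if and only if
$\Phi$ is true. Put $o_y=1$, $o_z=-1$, and $o_v=0$ otherwise. Add $o_v-o_w+3$ to
both $a_{vw}$ and $b_{vw}$. Since $b_{yz}=-1$, the new entries are in
$\{0,\ldots,4\}$. The new system has
$\Delta=\max_{i,j}(\delta(i,j)+o_i-o_j)$, which is $3$ if $\Phi$ is true and at
most $2$ otherwise.

To see membership in PSPACE, guess $j$ and then, node by node, a walk of length
$32n^4W2^n$ with margin at least $d$ over $j$. By Lemmas~\ref{L-walk}
and~\ref{L-stab}, this is possible exactly when $\Delta\ge d$. Only $t$, $v_t$,
$e_t$ and row $j$ of $\bm{A}^t$ have to be stored, and nondeterministic
polynomial space equals PSPACE \cite{Sa70}.

The upper bound in statement~4 follows from \eqref{E-rec} with $k=K$. For the
lower bound, fix a clause width. For any $\varepsilon'>0$, the sparsification
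lemma \cite{IPZ01} replaces a formula of this width in $N$ variables by a
disjunction of at most $2^{\varepsilon'N}$ such formulae with $O(N)$ clauses
each, in time $2^{\varepsilon'N}N^{O(1)}$. Consider one of these formulae.
Repeat literals so that all clauses have the same constant length $\kappa$, a
power of two.

Let $X$ be the least number such that
$\sum_{3\le p\le X}\lfloor\log_2p\rfloor\ge N$, the sum being over primes. Give
each of these primes $p$ at most $\lfloor\log_2p\rfloor$ variables. An integer
$\tau$ assigns to them the lowest binary digits of $\tau\bmod p$. By the Chinese
remainder theorem, every assignment arises from some $\tau\ge0$.

Take the nodes $y$, $y'$ and $(C,s)$, where $C$ is a clause and $0\le s<\kappa$.
The arcs are $y\to y'\to(C,0)$, $(C,s)\to(C,s+1)$ and
$(C,\kappa-1)\to(C',0)$, for all clauses $C$ and $C'$. The node $(C,s)$ can be
visited only at times $t=2+\kappa\tau+s$. Block it when literal number $s$ of
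$C$ is true under $\tau$. As $\kappa$ is invertible modulo every odd prime, this
is a condition on $t\bmod p$, where $p$ is the prime of that literal. An
infinite run exists if and only if every assignment falsifies some clause.

The second system of Lemma~\ref{L-encode} has $n=\sum_{3\le p\le X}p+O(N)$
nodes. The prime number theorem gives $X\sim N\ln2$ and $n\sim X^2/(2\ln X)$,
whence $g(n)=2^{(1+o(1))N}$. An algorithm with running time
$O(g(n)^{1-\varepsilon})$, where $0<\varepsilon<1$, together with the choice
$\varepsilon'=\varepsilon/4$, would decide satisfiability for every fixed width
in time $O(2^{(1-\varepsilon/2)N})$. This contradicts SETH.
\end{proof}

\subsection{Particular cases}

If $\bm{A}=\bm{B}$, then $\bm{x}(k)=\bm{A}^k\bm{x}(0)$. The result of
\cite{Kr13} and Lemma~\ref{L-stab} give
\[
\Delta=\|\bm{A}^k(\bm{A}^k)^-\|
=\max_{i,j,v}\bigl((\bm{A}^k)_{iv}-(\bm{A}^k)_{jv}\bigr),
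\qquad k=32n^4W2^n.
\]
Repeated squaring evaluates this in polynomial time. So the passage from
polynomial time to PSPACE-completeness occurs between no varying lag and one.

If the horizon $k$ is given in unary, problem \eqref{P-span} is solved in
polynomial time by \eqref{E-rec}. If it is given in binary, deciding whether
$\Delta_k\ge d$ is PSPACE-complete. Hardness follows from statement~3 with the
value of $k$ above, and membership is shown by guessing a walk as before.

\subsection{Extension to irreducible matrices}\label{S-ext}

Absent precedence relations are represented by entries $-\infty$. Suppose that
$\bm{A}\le\bm{B}$ may have such entries, that the finite entries are integers of
absolute value at most $W$, and that $\bm{A}$ is irreducible with $n\ge2$.

If the digraph of finite entries of $\bm{A}$ has period greater than one, then
$\Delta=+\infty$. To see this, keep all lags at their lower bounds and make
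$\bm{x}(0)$ arbitrarily large on one cyclic class.

Otherwise $\bm{A}^r$ has only finite entries for $r=n^2$, by Wielandt's bound.
Replace each $-\infty$ in both matrices by $-(2r+1)W$. In either system, for
$k\ge r$, all components of $\bm{x}(k)$ are within $rW$ of $\max_ix_i(k-r)$. So
the span of $\bm{x}(k)$ is at most $2rW$. For vectors $\bm{x}$ with this
property the replacement changes neither $\bm{A}\bm{x}$ nor $\bm{B}\bm{x}$.
Hence a trajectory of one system is, from cycle $r$ on, a trajectory of the
other, and the two systems have the same value $\Delta$. All algorithms of
Theorem~\ref{T-main} therefore apply, with $W$ replaced by $(2n^2+1)W$.

\section{Application to project scheduling}\label{S-app}

\subsection{Time separation of events}

Theorem~\ref{T-main} concerns the deviation among all activities. We now turn to
problem \eqref{P-sep}, which asks about two given activities and a given start.

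\begin{theorem}\label{T-sep}
For finite integer data, problem \eqref{P-sep} is PSPACE-complete. It is
PSPACE-hard to decide whether the supremum of $x_i(k)-x_j(k)$, over all $k$ and
all trajectories from $\bm{x}(0)$, is $0$ or $1$. This holds even if the entries
of $\bm{A}$, $\bm{B}$ and $\bm{x}(0)$ are in $\{0,1\}$ and only one lag varies.
\end{theorem}

\begin{proof}
Take the first system of Lemma~\ref{L-encode} for the graph of
Lemma~\ref{L-qbf}, with $i=y$ and $j=z$. Let $x_\omega(0)=1$ and $x_v(0)=0$ for
$v\ne\omega$. The separation is $0$ for $k=0$, and is an integer at most $1$ for
$k\ge1$ by Lemma~\ref{L-walk} and \eqref{E-one}.

We have $e_k\le0$ and $(\bm{A}^k\bm{x}(0))_z\ge0$. So the minimum in
\eqref{E-fixed} can be positive only for a run that ends at $\omega$. For such a
run, \eqref{E-mark} gives $(\bm{A}^k\bm{x}(0))_z=0$, and the minimum is $1$.
Hence the supremum is $1$ if $\Phi$ is true and $0$ otherwise. It remains to add
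$1$ to all entries of both matrices.

For membership, let $W$ bound the components of $\bm{x}(0)$ as well, and
normalize the system. Then $|x_v(0)|\le R$, and $d$ is replaced by another
integer, again denoted by $d$. Call a walk a witness if the minimum in
\eqref{E-fixed} is at least $d$. A witness has $e_t\ge d-R$ for all $t\ge1$. If
$e_t\ge d+2R$, then its first $t$ arcs already form a witness. So all values
$e_t$ of a shortest witness have polynomial bit length. By \eqref{E-range}, the
same holds for row $j$ of $\bm{A}^t$. A witness can thus be guessed node by node
in polynomial space.
\end{proof}

In scheduling terms, it is PSPACE-complete to verify that one activity never
completes later than another in the same cycle. Since $0$ cannot be told from
$1$, approximating the separation of a given pair within any factor is
PSPACE-hard as well.

\subsection{Numerical examples}

First consider two activities with
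\[
\bm{A}=\begin{pmatrix}3&0\\3&2\end{pmatrix},\qquad
\bm{A}^2=\begin{pmatrix}6&3\\6&4\end{pmatrix},\qquad
\bm{A}^3=\begin{pmatrix}9&6\\9&6\end{pmatrix}.
\]
With fixed lags, $\Delta_1=2$, $\Delta_2=1$ and $\Delta_3=\Delta=0$, so the
activities become synchronized. Now let the lag $a_{22}(k)$ vary in $[2,3]$. The
walk $(2,2,\ldots)$ has $e_t=3t$, whereas $(\bm{A}^t)_{12}=3t-3$ for $t\ge1$.
Its margin over node $1$ is $3$, which meets the bound \eqref{E-one}. Thus an
uncertainty of one time unit raises $\Delta$ from $0$ to $3$.

The second example shows how clocks act together. Take the clocked graph with the
arcs
\[
y\to y'\to d_5\to d_4\to\cdots\to d_0\to c,\qquad c\to d_0,\qquad c\to d_2,
\]
and the moduli $2$, $3$ and $5$, where $d_0$ is blocked at the multiples of each
modulus. A run first visits $d_0$ at time $7$ and returns after $2$ or $4$
steps. Its visits can only be at the times
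\[
7,\ 11,\ 13,\ 17,\ 19,\ 23.
\]
Both $25$ and $27$ are blocked, so the longest run has length $26$. The second
system of Lemma~\ref{L-encode} is a project of $20$ activities with
$\Delta_k=2$ for $1\le k\le26$ and $\Delta_k\le1$ for $k\ge27$. If the clock of
length $5$ is removed, the gaps $4$ and $2$ can alternate forever, and
$\Delta=2$.

\begin{thebibliography}{99}

\bibitem{ABMT25}
P.~Austin, S.~Bose, N.~Mazzocchi, and P.~Totzke, ``Temporal explorability
games,'' in \emph{Proc. CONCUR}, 2025.

\bibitem{BCH86}
P.~W.~Beame, S.~A.~Cook, and H.~J.~Hoover, ``Log depth circuits for division and
related problems,'' \emph{SIAM J. Comput.} \textbf{15} (1986) 994--1003.

\bibitem{Bu10}
P.~Butkovi\v{c}, \emph{Max-linear Systems: Theory and Algorithms}. Springer,
London, 2010.

\bibitem{BT09}
P.~Butkovi\v{c} and K.~P.~Tam, ``On some properties of the image set of a
max-linear mapping,'' \emph{Contemp. Math.} \textbf{495} (2009) 115--126.

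\bibitem{CF91}
J.-Y.~Cai and M.~Furst, ``PSPACE survives constant-width bottlenecks,''
\emph{Int. J. Found. Comput. Sci.} \textbf{2} (1991) 67--76.

\bibitem{CDQV85}
G.~Cohen, D.~Dubois, J.-P.~Quadrat, and M.~Viot, ``A linear-system-theoretic
view of discrete-event processes and its use for performance evaluation in
manufacturing,'' \emph{IEEE Trans. Automat. Control} \textbf{30} (1985)
210--220.

\bibitem{CG62}
R.~A.~Cuninghame-Green, ``Describing industrial processes with interference and
approximating their steady-state behaviour,'' \emph{Oper. Res. Quart.}
\textbf{13} (1962) 95--100.

\bibitem{HA99}
M.~Hartmann and C.~Arguelles, ``Transience bounds for long walks,'' \emph{Math.
Oper. Res.} \textbf{24} (1999) 414--439.

\bibitem{HBAB95}
H.~Hulgaard, S.~M.~Burns, T.~Amon, and G.~Borriello, ``An algorithm for exact
bounds on the time separation of events in concurrent systems,'' \emph{IEEE
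Trans. Comput.} \textbf{44} (1995) 1306--1317.

\bibitem{IK75}
O.~H.~Ibarra and C.~E.~Kim, ``Fast approximation algorithms for the knapsack and
sum of subset problems,'' \emph{J. ACM} \textbf{22} (1975) 463--468.

\bibitem{IP01}
R.~Impagliazzo and R.~Paturi, ``On the complexity of $k$-SAT,'' \emph{J. Comput.
System Sci.} \textbf{62} (2001) 367--375.

\bibitem{IPZ01}
R.~Impagliazzo, R.~Paturi, and F.~Zane, ``Which problems have strongly
exponential complexity?'' \emph{J. Comput. System Sci.} \textbf{63} (2001)
512--530.

\bibitem{Kr13}
N.~Krivulin, ``A maximization problem in tropical mathematics: a complete
solution and application examples,'' arXiv:1304.7461.

\bibitem{Kr15}
N.~Krivulin, ``Algebraic solution of tropical optimization problems via matrix
sparsification with application to scheduling,'' arXiv:1504.02602.

\bibitem{La03}
E.~Landau, ``\"Uber die Maximalordnung der Permutationen gegebenen Grades,''
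\emph{Arch. Math. Phys. (3)} \textbf{5} (1903) 92--103.

\bibitem{MN07}
P.~B.~McGee and S.~M.~Nowick, ``An efficient algorithm for time separation of
events in concurrent systems,'' in \emph{Proc. ICCAD}, 2007.

\bibitem{MD92}
K.~L.~McMillan and D.~L.~Dill, ``Algorithms for interface timing verification,''
in \emph{Proc. ICCD}, 1992.

\bibitem{PS16}
J.~Plavka and S.~Sergeev, ``Reachability of eigenspaces for interval circulant
matrices in max-algebra,'' arXiv:1612.05040.

\bibitem{Sa70}
W.~J.~Savitch, ``Relationships between nondeterministic and deterministic tape
complexities,'' \emph{J. Comput. System Sci.} \textbf{4} (1970) 177--192.

\bibitem{SM73}
L.~J.~Stockmeyer and A.~R.~Meyer, ``Word problems requiring exponential time,''
in \emph{Proc. STOC}, 1973, pp.~1--9.

\bibitem{ZR23}
D.~Zorzenon and J.~Raisch, ``Consistency of P-time event graphs is decidable in
polynomial time (extended version),'' arXiv:2312.10764.

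\end{thebibliography}

\end{document}
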